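\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Sharp PAC Bounds for Imitation Learning of Contextual\\ Markov Decision Processes with Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study direct policy learning: imitating a deterministic expert from a batch of length-$L$ trajectories in a contextual Markov decision process with unknown transitions. Nair and Doshi-Velez gave a sample complexity bound that grows as $L^6/\epsilon^2$. The best later bounds grow as $L/\epsilon$, but they either need known transitions or depend on the graph dimension of the policy class, which can be infinite for a learnable class. For classes of Natarajan dimension $d$ and DS dimension $D$, we first show that the minimax sample complexity of returning a Markov policy is
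$\Theta\big(L(D+d\log L+\log(1/\delta))/\epsilon\big)$.
The upper bound does not depend on the number of actions. The lower bound shows that the optimal rate of autoregressive learning cannot be attained by Markov policies when transitions are unknown. We then show that a policy with memory can be learned from
$O\big(L(D(\log^*L)^2+\log(1/\delta))/\epsilon\big)$
trajectories, which is optimal among all learners up to the factor $(\log^*L)^2$. Memory therefore reduces the cost of imitation even when the expert is Markov and the state and context are fully observed.
\end{abstract}

\section{Introduction}

Demonstrations are often collected across many related tasks, with each task seen only once. A hospital's records, for instance, hold one course of treatment per patient, together with a description of that patient. A learner that uses these records to treat someone new has no simulator, and cannot tell which states would have followed an action that the physician did not take.

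\citet{nair} model this situation as a contextual Markov decision process (CMDP) and study direct policy learning (DPL), in which the learner imitates the expert without estimating the transitions. Suppose that the expert belongs to a class of Natarajan dimension $d$ with action set $A$. Their main theorem (Theorem 4.2 of that paper) states that
\[
O\left(\frac{L^4d}{\epsilon^2}\left(\log\frac{Ld}{\epsilon}+\frac dL\log(L|A|)+L^2\log\frac1\delta\right)\right)
\]
trajectories suffice to come within $\epsilon$ of the expert's value with probability $1-\delta$. They also prove a lower bound of $\Omega(L(d+\log(1/\delta))/\epsilon)$, and ask for bounds whose gap grows more slowly with $L$.

Later work yields bounds of the form $O(L(\Gamma+\log(1/\delta))/\epsilon)$, so the remaining question is the correct complexity term $\Gamma$. For a single decision, the answer is the Daniely--Shalev-Shwartz (DS) dimension $D$ \citep{pab26}. It is still $D$ in autoregressive generation, where the transitions are known \citep{li}. With unknown transitions, the best horizon-independent term we know of is the graph dimension $d_G$ \citep{alm}. This can be of order $\log|A|$, or infinite, when $D=1$.

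In this work we ask how close to $D$ one can get without knowing the transitions. If the learner must return a Markov policy, as in \citet{nair}, the answer is $\Gamma=\Theta(D+d\log L)$. If the returned policy may remember the current episode, the logarithm can be iterated any number of times, down to $\Gamma=O(D(\log^*L)^2)$. Table~\ref{tab} places these results among the earlier ones.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Source & Transitions & Output & $\Gamma$\\
\midrule
\citet{li} & known, autoregressive & action sequence & $\Theta(D)$\\
\citet{foster} & unknown & Markov & $O(\log|\cH|)$\\
from \citet{alm} & unknown & Markov & $O(d_G)$\\
from \citet{pab26}, by compression & unknown & Markov & $O(D\log^2(DL^2/\epsilon))$\\
\midrule
this paper & unknown & Markov & $\Theta(D+d\log L)$\\
this paper & unknown & with memory & $\Omega(D)$, $O(D(\log^*L)^2)$\\
\bottomrule
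\end{tabular}
\caption{The term $\Gamma$ in the sample complexity $L(\Gamma+\log(1/\delta))/\epsilon$. The two rows marked ``from'' are routine consequences of the cited results, as explained in Section 2.}
\label{tab}
\end{table}

\section{Related Work}

One line of work studies the role of the horizon in behavior cloning. \citet{nair} convert per-step classification error into value error with the reduction of \citet{ross}, which costs a factor $L^2$. \citet{raj} determine the tabular rate. \citet{foster} control the error on whole trajectories, and obtain $O(L\log(|\cH|/\delta)/\epsilon)$ for a deterministic expert in a finite class $\cH$. We also work with whole trajectories, but we require only that the DS dimension be finite.

The closest results concern autoregressive learning, introduced by \citet{joshi} and developed by \citet{hmm}. \citet{li} proves that $O((D+\log(1/\delta))/\eta)$ examples suffice to predict an entire trace with error probability $\eta$. In that model the next state is the current state with the action appended, and the learner uses this rule to compute the rollout of every hypothesis from the test prompt. A CMDP learner cannot compute these rollouts. One could put the expert's whole state sequence into the prompt, but the resulting predictor would consult future states, so it could not be run as a policy.

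\citet{alm} show that a bagged majority vote of consistent hypotheses needs $O((d_G+\log(1/\delta))/\eta)$ examples. For this learner, putting the state sequence into the prompt is harmless, because a vote among Markov policies is a Markov policy. Their theorem therefore gives $\Gamma=O(d_G)$ in CMDPs. They note that the graph dimension cannot be replaced by $D$ for their algorithm. To obtain a bound in terms of $D$, one can instead compress the $mL$ observed state-action pairs to $O(D\log(mL))$ of them \citep{pab26}. The usual compression bound then gives the fourth row of Table~\ref{tab}.

Our proofs borrow several ideas. Reducing a multiclass problem to short lists of labels, and then using the Natarajan dimension, is due to \citet{brukhim}; \citet{cohen} build such lists by multiplicative weights. Selecting one bad step from each trajectory is an idea of \citet{alm}. Counts of shattered sets serve as potentials in \citet{ahhm} and \citet{ghms}, and \citet{blanchard} combine geometrically weighted counts with exchangeability. We also use the halving algorithm \citep{littlestone} and the confidence amplification of \citet{aden}. Iterated logarithms arise from repeated rounds of PAC learning in \citet{simon}. The new step in our upper bound is Lemma~\ref{lem:round}, which learns a policy whose number of mistakes is logarithmic in that of a given policy. Our lower bound combines the parity constraints of \citet{chsh} and \citet{pr} with labels that identify their hypothesis, a device used by \citet{ds} and \citet{pab24}.

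\section{Notation and Background}

\paragraph{CMDPs}
A CMDP has a state space $S$, a countable action space $A$, a context space $\Theta$, a reward function $R:S\times A\to\mathbb R$ and a horizon $L\ge2$. An episode starts by drawing $\theta\sim\mathcal P_\Theta$ and $s_0\sim\mathcal P_{s_0}$, and evolves by $s_{l+1}\sim T(\cdot\mid s_l,a_l,\theta)$. We call $x_l=(s_l,\theta,l)$ the \emph{input} at step $l$, and write $\cX$ for the set of inputs. A \emph{policy} maps each history $(x_0,a_0,\dots,x_l)$ to an action. It is \emph{Markov} if it depends only on $x_l$; otherwise it has \emph{memory}. The value $v^L_f$ of a policy $f$ is its expected sum of $L$ rewards, including the expectation over $\theta$.

We break all ties by a fixed enumeration of $A$. As is customary, we take the sets and maps that we construct to be measurable. This is automatic when $S$ and $\Theta$ are countable.

\paragraph{Setting}
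The expert is a deterministic Markov policy $\pi$ with $v^L_\pi\ge v^L_{\pi^*}-\alpha$, where $\pi^*$ is optimal. The learner receives $m$ independent expert trajectories $\tau=(x_0,a_0,\dots,x_{L-1},a_{L-1})$. It knows $R$ and a class $\cH\subseteq A^{\cX}$. It does not know $T$ or $\mathcal P_\Theta$, and it cannot interact with the CMDP or query the expert.

\paragraph{Goal}
The learner must return a policy $\hat\pi$, not necessarily in $\cH$, whose \emph{value error} $v^L_{\pi^*}-v^L_{\hat\pi}$ is at most $\alpha+\epsilon$ with probability at least $1-\delta$.

\paragraph{Dimensions}
A \emph{pseudo-cube} of dimension $k$ is a finite nonempty subset of $A^k$ in which every element has, for each coordinate, a neighbor differing from it in exactly that coordinate. The \emph{DS dimension} of $\cH$ is the largest $k$ such that the restriction of $\cH$ to some $k$ inputs contains a pseudo-cube. The \emph{Natarajan dimension} is defined in the same way, with the pseudo-cube required to be a product of $k$ two-element sets. The \emph{graph dimension} $d_G$ is the VC dimension of the sets $\{(x,a):h(x)\ne a\}$, $h\in\cH$. One has $d\le D\le d_G=O(d\log|A|)$, and there are classes with $D=1$ and $d_G=\Theta(\log|A|)$ \citep{bchl,ds}. In our theorems, $d$ and $D$ may be any integer upper bounds on the two dimensions with $1\le d\le D$.

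Our proofs rely on two results from the literature.

\begin{fact}[\citealp{pab26}, building on \citealp{ds} and \citealp{hmms}]\label{fact:oig}
Let $\cH$ have DS dimension at most $D$. There is a predictor $W(\sigma,x)\in A$, defined for finite multisets $\sigma$ of labeled inputs and for $x\in\cX$, with the following property. If $(x_1,a_1),\dots,(x_k,a_k)$ are consistent with a member of $\cH$, and $\sigma_{-j}$ is this multiset without its $j$th entry, then $W(\sigma_{-j},x_j)\ne a_j$ for at most $D$ indices $j$.
\end{fact}

Here $W$ is the one-inclusion predictor. For each finite set of inputs one fixes an orientation of the one-inclusion hypergraph with out-degree at most $D$. An input that already occurs in $\sigma$ receives its observed label.

\begin{fact}[\citealp{brukhim}]\label{fact:cube}
For every $D\ge1$ there is a pseudo-cube of dimension $D$ whose Natarajan dimension is $1$.
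\end{fact}

Finally, let $\lg u=\max\{1,\log_2u\}$, let $\lg^{(r)}$ be its $r$-fold iterate, and let $\log^*L$ be the least $r\ge1$ with $\lg^{(r)}L=1$.

\section{Sample Complexity Bounds for DPL}

\subsection{DPL Sample Complexity Upper Bound}

We first solve a prediction problem that involves neither rewards nor transitions. Call a distribution $P$ on sequences of $L$ labeled inputs \emph{realizable} if a single $h\in\cH$ satisfies $a_l=h(x_l)$ for all $l$, almost surely.

\begin{definition}[Trajectory Error]
The number of \emph{mistakes} of a policy $f$ on a trajectory $\tau$ is
\[
M_f(\tau)=|\{l: f(x_0,a_0,\dots,x_l)\ne a_l\}|.
\]
The \emph{trajectory error} of $f$ is $\err(f)=\Pr_{\tau\sim P}[M_f(\tau)>0]$.
\end{definition}

\begin{theorem}\label{thm:traj}
Let $\cH$ have Natarajan dimension at most $d$ and DS dimension at most $D$, and let $1\le r\le L$ be an integer. There is an algorithm that, for every realizable $P$ and every $\delta\in(0,1)$, maps $m\ge2$ independent trajectories to a policy $\hat\pi$ satisfying
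\[
\err(\hat\pi)=O\left(\frac{r^2D+rd\lg^{(r)}L+\log(1/\delta)}{m}\right)
\]
with probability at least $1-\delta$. The implied constant is absolute. For $r=1$ the policy $\hat\pi$ is Markov.
\end{theorem}

The proof is in Appendices A.1--A.4. The algorithm improves a current policy $f$ in rounds, and each round has three steps.
\begin{enumerate}
\item It learns short lists of actions that, on most trajectories, contain the expert's action at every step where $f$ errs. This is the only step that uses Fact~\ref{fact:oig}.
\item It collects the steps of a fresh batch at which $f$ errs. Each set of these steps that is shattered by the version space defines an \emph{advisor}, a policy that chooses actions so as to keep that set shattered. On most new trajectories, a noticeable share of the advisors is correct at all $L$ steps.
\item It combines the advisors by a weighted vote.
\end{enumerate}
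A plain vote preserves the Markov property and leads to the term $d\log L$. With memory, the vote can discard advisors that disagree with the earlier actions of the episode, and its number of mistakes becomes logarithmic in that of $f$. The next round then has far fewer steps from which to build advisors. This is what iterates the logarithm.

To pass to values we make the same two assumptions as \citet{nair}.

\begin{assumption}[Realizability]\label{as:real}
$\pi\in\cH$.
\end{assumption}

\begin{assumption}\label{as:rew}
$R$ takes values in $[0,1]$.
\end{assumption}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\cH$ have Natarajan dimension at most $d$ and DS dimension at most $D$. For every integer $1\le r\le L$ there is an algorithm with the following guarantee. For all $\epsilon\in(0,L]$ and $\delta\in(0,1)$, and every CMDP and expert satisfying Assumptions~\ref{as:real} and~\ref{as:rew}, it has value error at most $\alpha+\epsilon$ with probability at least $1-\delta$ when given
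\[
m=O\left(\frac L\epsilon\left(r^2D+rd\lg^{(r)}L+\log\frac1\delta\right)\right)
\]
trajectories. In particular,
\begin{enumerate}
\item[(a)] $O\big(\frac L\epsilon(D+d\log L+\log\frac1\delta)\big)$ trajectories suffice to return a deterministic Markov policy;
\item[(b)] $O\big(\frac L\epsilon(D(\log^*L)^2+\log\frac1\delta)\big)$ trajectories suffice to return a deterministic policy with memory.
\end{enumerate}
\end{theorem}

\begin{proof}
The law $P$ of the expert's trajectories is realizable. Run $\pi$ and $\hat\pi$ with the same context and initial state, and give them the same transitions for as long as their actions agree. If the expert's trajectory $\tau$ has $M_{\hat\pi}(\tau)=0$, the two episodes coincide. Otherwise their total rewards differ by at most $L$. Hence $v^L_\pi-v^L_{\hat\pi}\le L\,\err(\hat\pi)$, and Theorem~\ref{thm:traj} gives the bound. Take $r=1$ for (a) and $r=\log^*L$ for (b).
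\end{proof}

When deployed, the policy in (b) remembers only the states it has seen and its own actions. It needs no feedback from the expert.

\subsection{DPL Sample Complexity Lower Bound}

As in \citet{nair}, we use CMDPs in which one wrong action forfeits all future reward. In place of a single decision, we give each context a test consisting of many steps. The states visited during the test depend on the unknown transitions.

The central construction is as follows. Fix $n\ge1$ and do all arithmetic in $\F$. An \emph{instance} $v$ consists of bits $b_i$ for $i\in[n]$ and bits $z_{ij}$ for $i\ne j$, subject to
\begin{equation}\label{eq:box}
z_{ij}+z_{ji}=b_ib_j\qquad\text{for all }i\ne j.
\end{equation}
There are $2^{n(n+1)/2}$ instances. Write $z_i=(z_{ij})_{j\ne i}$. The test states are the triples $(i,p,q)$ with $i\in[n]$ and $p,q\in\F^{[n]\setminus\{i\}}$. The actions are $0$, $1$, and one further action $*_v$ for each instance. The expert of instance $v$ is
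\begin{equation}\label{eq:hv}
h_v(i,p,q)=\begin{cases}0&\text{if }b_i=0\text{ and }z_i=p,\\ 1&\text{if }b_i=1\text{ and }z_i=q,\\ *_v&\text{otherwise.}\end{cases}
\end{equation}
In context $i$, the test runs through all $\xi\in\F^{[n]\setminus\{i\}}$ in a fixed order and visits the states
\begin{equation}\label{eq:path}
\big(i,\;z_i+b_i\xi,\;z_i+(b_i+1)\xi\big).
\end{equation}
The expert plays $b_i$ at each of these $2^{n-1}$ states.

The constraints \eqref{eq:box} force the class to have DS dimension $1$. Yet the tests of all the other contexts together leave two possibilities for test $i$, and these demand opposite actions at one shared state. For a Markov policy, a class of dimension $1$ is thus as hard as $n\approx\log_2L$ independent bits. Appendix A.5 verifies these claims and proves the following theorem.

\begin{theorem}\label{thm:lower}
Let $L\ge4$, $0<\epsilon\le L/32$ and $0<\delta\le1/8$. In each case below there are a finite class $\cH$ and a family of finite CMDPs, with a common reward function in $[0,1]$, deterministic transitions and optimal experts in $\cH$, for which the stated number of trajectories is necessary to achieve value error at most $\epsilon$ with probability at least $1-\delta$. Learners and policies may be randomized.
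\begin{enumerate}
\item[(a)] For all integers $d\ge1$ and $1\le n\le\log_2L-1$: the class has Natarajan and DS dimension $d$, there are $2+2^{n(n+1)/2}$ actions, and every learner that returns Markov policies needs
\[
m\ge\frac{L\,(dn+\ln(1/\delta))}{96\,\epsilon}.
\]
\item[(b)] For every integer $D\ge1$: the class has Natarajan dimension $1$ and DS dimension $D$, and every learner needs
\[
m\ge\frac{L\,(D+\ln(1/\delta))}{96\,\epsilon}.
\]
\end{enumerate}
\end{theorem}

Part (a) is new. Part (b) is the standard multiclass lower bound placed inside the construction of \citet{nair}, and is included for completeness. Taking $n=\lfloor\log_2L\rfloor-1\ge\frac13\log_2L$ and comparing with Theorem~\ref{thm:main} gives the minimax rate.

\begin{corollary}\label{cor}
Let $L,\epsilon,\delta$ be as in Theorem~\ref{thm:lower}, and let $1\le d\le D$. Take the worst case over action spaces and over classes of Natarajan dimension at most $d$ and DS dimension at most $D$. The sample complexity of DPL with Markov policies is then
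\[
\Theta\left(\frac L\epsilon\left(D+d\log L+\log\frac1\delta\right)\right).
\]
With memory it is $\frac L\epsilon(D+\log\frac1\delta)$, up to a factor between $\Omega(1)$ and $O((\log^*L)^2)$.
\end{corollary}

On the class of Theorem~\ref{thm:lower}(a), with this $n$ and constant $\delta$, memory saves a factor $\Omega(\log L/(\log^*L)^2)$. Moreover, for any fixed $r$, Theorem~\ref{thm:main} is minimax optimal among all learners, up to a constant, whenever $D\ge d\lg^{(r)}L$.

\section{Discussion}

We have determined the sample complexity of DPL with Markov policies up to an absolute constant, simultaneously in $L$, $d$, $D$, $\epsilon$ and $\delta$. The term $d\log L$ has no counterpart in autoregressive learning, and memory removes almost all of it. This does not conflict with the fact that every policy with memory has a randomized Markov counterpart of equal value, because that counterpart depends on the transitions.

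The results have some limitations. Our learners are not computationally efficient. Unlike the learner of \citet{nair}, they may return a policy outside $\cH$, which is unavoidable for bounds that depend on $D$ and not on $|A|$ \citep{ds}. Our upper bounds improve on \citet{alm} when $d_G$ is large compared with $D$, which requires many actions. With few actions their bound can be the smaller one. Running both algorithms and choosing between the outputs on $O(L\log(2/\delta)/\epsilon)$ held-out trajectories attains the smaller of the two bounds, up to a constant.

Two questions remain open. We do not know whether the factor $(\log^*L)^2$ can be removed for policies with memory. We also do not know the exact Markov rate for a fixed number of actions as $L\to\infty$: for classes with $D=d$, the worst-case term $\Gamma$ lies between $\Omega(d\sqrt{\log|A|})$, by Theorem~\ref{thm:lower}(a), and $O(d\log|A|)$.

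\section{Broader Impact}

This work is theoretical. It bears on settings such as clinical decision making, where demonstrations are scarce and experimentation is not possible. Its guarantees assume a deterministic expert in a known class, and the same distribution of contexts in training and deployment. They compare the learner only with that expert, so a successful learner will also reproduce the expert's errors and biases.

\appendix
\section{Proofs}

In Appendices A.1--A.4, $P$ is an arbitrary realizable distribution. We do not assume that it comes from a CMDP, because Appendix A.4 applies the earlier lemmas to empirical distributions.

\subsection{Short Lists of Actions}

A \emph{bag} is a finite set of labeled inputs. A \emph{list function} $\Lambda$ assigns a finite set $\Lambda(x)\subseteq A$ to each input. It \emph{covers} a bag $B$ if $a\in\Lambda(x)$ for every $(x,a)\in B$.

\begin{lemma}\label{lem:list}
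Let $n\ge1$ be an integer and let $\beta\ge4$. There is a rule that maps $2n-1$ bags to a list function with $|\Lambda(x)|\le2\beta^8$ for all $x$, and that has the following property. If $B_1,\dots,B_{2n}$ are i.i.d.\ bags consistent with a fixed $h\in\cH$, then the list function built from $B_1,\dots,B_{2n-1}$ fails to cover $B_{2n}$ with probability at most
\[
\frac{4D}{n}+\frac{2\,\E|B_1|}{\beta}.
\]
\end{lemma}

\begin{proof}
\emph{A sequential rule.} Consider any ordered sequence of bags $B_1,B_2,\dots$. A \emph{selection} of length $t$ is a tuple $\phi=(\phi_1,\dots,\phi_t)$ with $\phi_i\in B_i\cup\{\bot\}$. Let $W(\phi,\cdot)$ be the predictor of Fact~\ref{fact:oig}, trained on the entries of $\phi$ other than $\bot$.

We define weights by induction on $t$. The empty selection has weight $1$. Given the weights $w$ of the selections of length $t$, let $Z_t$ be their sum, and put
\[
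\Lambda_t(x)=\Big\{a:\sum_{\phi\text{ of length }t:\ W(\phi,x)=a}w(\phi)\ge\beta^{-8}Z_t\Big\}.
\]
This list has at most $\beta^8$ elements and depends only on $(B_1,\dots,B_t)$. Next set $w(\phi,\bot)=w(\phi)$, and for $(x,a)\in B_{t+1}$ set
\[
w(\phi,(x,a))=\begin{cases}\beta^{7}\,w(\phi)&\text{if }W(\phi,x)=a\text{ and }a\notin\Lambda_t(x),\\ \beta^{-1}w(\phi)&\text{otherwise.}\end{cases}
\]
In the first case we call the new entry \emph{boosted}.

For a fixed $(x,a)\in B_{t+1}$, the selections $\phi$ that fall in the first case have total weight at most $\beta^{-8}Z_t$, by the definition of $\Lambda_t$. Hence $\sum_\phi w(\phi,(x,a))\le2Z_t/\beta$, and so $Z_{t+1}\le Z_t(1+2|B_{t+1}|/\beta)$. With $K=\sum_{i\le2n}|B_i|$ we get $Z_{2n}\le e^{2K/\beta}$. A selection of length $2n$ with $k$ entries other than $\bot$, of which $k'$ are boosted, has weight $\beta^{8k'-k}\le Z_{2n}$. Since $\ln\beta\ge1$,
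\begin{equation}\label{eq:boost}
k'\le\frac k8+\frac{K}{4\beta}.
\end{equation}

\emph{The list function.} Given $2n-1$ bags, draw $t$ uniformly from $\{n,\dots,2n-1\}$, and run the sequential rule on $t$ of the bags, drawn in uniformly random order without replacement. Define
\[
\Lambda(x)=\{a:\Pr[a\in\Lambda_t(x)]\ge1/2\}.
\]
This is a deterministic and symmetric function of the bags. Since $\sum_a\Pr[a\in\Lambda_t(x)]\le\beta^8$, we have $|\Lambda(x)|\le2\beta^8$.

\emph{Leaving one bag out.} Fix $B_1,\dots,B_{2n}$. Let $F$ be the set of indices $i$ such that the list function built from the other bags does not cover $B_i$. For each $i\in F$, fix an uncovered pair $(x_i,a_i)\in B_i$. Now put all $2n$ bags in a uniformly random order and run the sequential rule. Consider the selection that takes $(x_i,a_i)$ from $B_i$ if $i\in F$, and $\bot$ otherwise.

Call $i\in F$ a \emph{miss} if $B_i$ has $t\ge n$ predecessors and $a_i\notin\Lambda_t(x_i)$. The bag $B_i$ has at least $n$ predecessors with probability $1/2$. Given this event, its sequence of predecessors has exactly the law used to define the list function from the other bags. So each $i\in F$ is a miss with probability at least $1/4$.

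At a miss, either the selected entry is boosted, or $W$ errs on it when trained on the preceding selected entries. Condition on the set of indices in the first $j$ positions. The index in position $j$ is uniform on this set, so by Fact~\ref{fact:oig} the probability that $W$ errs at position $j$ is at most $D/j$. The expected number of such errors in positions $n+1,\dots,2n$ is therefore at most $D$. Combining this with \eqref{eq:boost} gives
\[
\frac{|F|}4\le D+\frac{|F|}8+\frac K{4\beta},\qquad\text{that is,}\qquad |F|\le8D+\frac{2K}\beta.
\]
For i.i.d.\ bags, the probability in the lemma equals $\E|F|/(2n)$ by symmetry, and $\E K=2n\,\E|B_1|$.
\end{proof}

\subsection{One Round of Improvement}

The algorithm maintains a policy $f$ and a set $G$ of trajectories. Trajectories outside $G$ have been given up, and are counted as errors in the analysis. Both $f$ and $G$ are known to the algorithm. In the next lemma, $\tau\sim P$ is an independent test trajectory, and probabilities and expectations are over all sources of randomness.

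\begin{lemma}\label{lem:round}
Let $n\ge1$ be an integer and let $\beta\ge4$. Let $(f,G)$ be a possibly random pair with
\[
\E[M_f(\tau)\one_G(\tau)]\le\beta D/n.
\]
From $(f,G)$ and at most $4n$ fresh trajectories one can construct a set $G'$ and policies $f'$ and $\bar f$ such that
\begin{enumerate}
\item[(i)] $\Pr[\tau\notin G']\le\Pr[\tau\notin G]+21D/n$;
\item[(ii)] $\E[M_{f'}(\tau)\one_{G'}(\tau)]\le(33d\ln\beta+6D)/n$;
\item[(iii)] $\Pr[\tau\in G',\,M_{\bar f}(\tau)>0]\le(33d\ln\beta+6D)/n$, and $\bar f$ is Markov if $f$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three independent batches, of sizes $2n-1$, $n$ and $n$.

\emph{Step 1: lists.} For $\tau\in G$, let $B(\tau)$ be the set of pairs $(x_l,a_l)$ at which $f$ makes a mistake. For $\tau\notin G$, let $B(\tau)=\emptyset$. Apply Lemma~\ref{lem:list} to the bags of the first batch to obtain $\Lambda$, and put
\[
G_1=\{\tau\in G:\Lambda\text{ covers }B(\tau)\}.
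\]
Applying the lemma conditionally on $(f,G)$, and then averaging, gives
\begin{equation}\label{eq:G1}
\Pr[\tau\in G\setminus G_1]\le\frac{4D}n+\frac2\beta\cdot\frac{\beta D}{n}=\frac{6D}n.
\end{equation}

\emph{Step 2: shattered sets.} A \emph{question} is a pair $(x,\{a,b\})$ with $x\in\cX$ and distinct $a,b\in A$. A set $V\subseteq\cH$ \emph{shatters} a tuple of questions if, for every way of choosing one action from each question, some $h\in V$ takes all the chosen actions at the corresponding inputs. Entries equal to $\bot$ are ignored, so a tuple with no questions is shattered exactly when $V\ne\emptyset$. The inputs of a shattered tuple are necessarily distinct. Hence a shattered tuple has at most $d$ questions.

For $\tau\in G_1$, let $C(\tau)$ consist of the questions $(x_l,\{a_l,b\})$ such that $f$ makes a mistake at step $l$, and $b\ne a_l$ either lies in $\Lambda(x_l)$ or is the action of $f$ at that step. For $\tau\notin G_1$, let $C(\tau)=\emptyset$. Because $a_l\in\Lambda(x_l)$ at each such step,
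\begin{equation}\label{eq:C}
|C(\tau)|\le2\beta^8M_f(\tau)\one_G(\tau).
\end{equation}

Let $\tau_1,\dots,\tau_n$ be the second batch. A \emph{hint} is a tuple $\lambda=(c_1,\dots,c_n)$ with $c_i\in C(\tau_i)\cup\{\bot\}$. Let $|\lambda|$ be its number of questions, and give it weight $(4\beta)^{|\lambda|}$. Let $N(V)$ be the total weight of the hints shattered by $V$. The function $N$ is monotone, and $N(V)\ge1$ whenever $V\neq\emptyset$. For $|\lambda|\le d$ we have $(4\beta)^{|\lambda|}\le\beta^{2|\lambda|}\le\beta^{11d}\beta^{-9|\lambda|}$. Therefore
\[
N(\cH)\le\beta^{11d}\prod_{i=1}^n\big(1+\beta^{-9}|C(\tau_i)|\big).
\]
By \eqref{eq:C} and the hypothesis of the lemma, $\E\ln N(\cH)\le11d\ln\beta+2D$.

\emph{Step 3: the version space.} Let $V_t$ be the set of hypotheses consistent with the first $t$ trajectories of the third batch. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and put $V=V_t$. Let $V[\tau]$ be the set of members of $V$ consistent with $\tau$, and define
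\[
I(\tau)=\ln\frac{N(V)}{N(V[\tau])}\ge0.
\]
By realizability, all of these version spaces are nonempty almost surely. Given $t$, $(f,G)$ and the first two batches, the pair $(V_t,V_t[\tau])$ has the same law as $(V_t,V_{t+1})$. The average over $t$ telescopes, and so
\begin{equation}\label{eq:I}
\E I(\tau)=\frac1n\,\E\ln\frac{N(\cH)}{N(V_n)}\le\frac{11d\ln\beta+2D}{n}.
\end{equation}
By Markov's inequality, $\ln\beta\ge1$ and $d\le D$,
\begin{equation}\label{eq:Itail}
\Pr[I(\tau)>\ln\beta]\le13D/n.
\end{equation}

\emph{Step 4: few hints can be extended.} Say that $\tau$ \emph{extends} $\lambda$ if $V$ shatters $(\lambda,c)$ for some $c\in C(\tau)$. Let $Y(\tau)$ be the total weight of the hints that $\tau$ extends.

Write $\tau_{n+1}=\tau$. Consider the tuples $(c_1,\dots,c_{n+1})$, with $c_i\in C(\tau_i)\cup\{\bot\}$, that are shattered by $V$, and weight them in the same way as hints. Let $U_i$ be the total weight of those with $c_i\ne\bot$. The total weight of all of them is $N^+=N(V)+U_{n+1}$. Each has at most $d$ questions, so $\sum_iU_i\le dN^+$. Given $f$, $G$, $\Lambda$ and $V$, the trajectories $\tau_1,\dots,\tau_{n+1}$ are i.i.d. Hence $\E[U_{n+1}/N^+]\le d/(n+1)$. Since $U_{n+1}\ge4\beta\,Y(\tau)$,
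\begin{equation}\label{eq:Y}
\Pr\Big[Y(\tau)>\frac{N(V)}{4\beta}\Big]\le\Pr\Big[\frac{U_{n+1}}{N^+}>\frac12\Big]\le\frac{2d}{n}.
\end{equation}
Define
\[
G'=\Big\{\tau\in G_1:\ N(V[\tau])\ge\frac{N(V)}{\beta}\ \text{ and }\ Y(\tau)\le\frac{N(V)}{4\beta}\Big\}.
\]
Part (i) follows from \eqref{eq:G1}, \eqref{eq:Itail} and \eqref{eq:Y}.

\emph{Step 5: advisors.} For each hint $\lambda$ shattered by $V$ we define a policy $g_\lambda$, the \emph{advisor} of $\lambda$, and give it the weight of $\lambda$. Call an action $b$ \emph{admissible} at $x$ if $\{h\in V:h(x)=b\}$ shatters $\lambda$. At a history ending in $x$, the advisor plays the action of $f$ if that action is admissible. Otherwise it plays the first admissible action in $\Lambda(x)$, and if there is none it plays the action of $f$. If $f$ is Markov, so is $g_\lambda$.

We claim that if $\tau\in G_1$, the set $V[\tau]$ shatters $\lambda$, and $\tau$ does not extend $\lambda$, then $g_\lambda$ makes no mistake on $\tau$. Suppose instead that it plays $b\ne a_l$ at step $l$. The action $a_l$ is admissible at $x_l$, because $V[\tau]\subseteq\{h\in V:h(x_l)=a_l\}$. If $f$ were correct at step $l$, the advisor would therefore have played $a_l$. So $f$ makes a mistake there, and $\tau\in G_1$ gives $a_l\in\Lambda(x_l)$. The list thus contains an admissible action, and it follows that $b$ is admissible. Hence $c=(x_l,\{a_l,b\})$ belongs to $C(\tau)$ and $V$ shatters $(\lambda,c)$. This contradicts the assumption that $\tau$ does not extend $\lambda$.

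For $\tau\in G'$ we have $e^{-I(\tau)}\ge1/\beta$. By the claim, the advisors that make no mistake on $\tau$ have total weight at least
\begin{equation}\label{eq:perfect}
N(V[\tau])-Y(\tau)\ge\Big(e^{-I(\tau)}-\frac1{4\beta}\Big)N(V)\ge\frac34e^{-I(\tau)}N(V).
\end{equation}

\emph{Step 6: voting.} At a history $(x_0,a_0,\dots,x_l)$, the policy $f'$ retains the advisors that agree with all of $a_0,\dots,a_{l-1}$ and plays their weighted plurality action. If none is retained, it follows $f$. Each mistake of $f'$ reduces the retained weight by at least half. For $\tau\in G'$, inequality \eqref{eq:perfect} therefore gives
\[
M_{f'}(\tau)\le\log_2(4/3)+I(\tau)/\ln2.
\]
Since $M_{f'}(\tau)$ is an integer and $\log_2(4/3)<1/2$, it follows that $M_{f'}(\tau)\le2I(\tau)/\ln2\le3I(\tau)$. With \eqref{eq:I}, this proves (ii).

The policy $\bar f$ plays the weighted plurality action of all the advisors, so it is Markov if $f$ is. If it makes a mistake on some $\tau\in G'$, then \eqref{eq:perfect} forces $\frac34e^{-I(\tau)}\le\frac12$, so that $I(\tau)\ge\ln(3/2)>1/3$. Markov's inequality and \eqref{eq:I} prove (iii).
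\end{proof}

\subsection{A Bound in Expectation}

\begin{lemma}\label{lem:exp}
For every integer $1\le r\le L$ there are a number $\Gamma=O(r^2D+rd\lg^{(r)}L)$ and a randomized algorithm whose output $f$ on $m\ge1$ trajectories satisfies $\E\,\err(f)\le\Gamma/m$ for every realizable $P$. For each $m$, its internal randomness takes finitely many values. If $r=1$, its output is always Markov.
\end{lemma}

\begin{proof}
Put $u_0=L^7$, $u_{j+1}=\lg u_j$, $\beta_j=400u_j$ and
\[
Q=27rD+400\,d\,u_r.
\]
We need three numerical facts. First, $u_1=7\lg L$, and $\lg(7u)\le7\lg u$ for $u\ge1$, so $u_r\le7\lg^{(r)}L\le7L$. Second, $39\ln(400u)\le234+28\log_2u\le400\lg u$ for $u\ge1$, so
\begin{equation}\label{eq:beta}
39\ln\beta_j\le\beta_{j+1}.
\end{equation}
Third, $Q\le2827LD$ and $L\ge2$, so
\begin{equation}\label{eq:start}
3QL\le8481L^2D\le\beta_0D.
\end{equation}

\emph{One phase.} Suppose that we have a random policy $f_0$ with $\E\,\err(f_0)\le p$, for a known $p\in(0,1]$. Let $n=\lceil2Q/p\rceil\le3Q/p$, and let $G_0$ be the set of all trajectories. By \eqref{eq:start},
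\[
\E[M_{f_0}\one_{G_0}]\le Lp\le3QL/n\le\beta_0D/n.
\]
For $j=0,\dots,r-1$, apply Lemma~\ref{lem:round} to $(f_j,G_j)$ with parameters $n$ and $\beta_j$, and put $(f_{j+1},G_{j+1})=(f',G')$. The hypothesis of the lemma holds at every stage, because part (ii) and \eqref{eq:beta} give
\[
\E[M_{f_{j+1}}\one_{G_{j+1}}]\le39D\ln\beta_j/n\le\beta_{j+1}D/n.
\]
Now use part (i) for all $r$ rounds and part (ii) for the last round. Since $33\ln\beta_{r-1}\le400u_r$,
\[
\E\,\err(f_r)\le\Pr[\tau\notin G_r]+\E[M_{f_r}\one_{G_r}]\le\frac{21rD+33d\ln\beta_{r-1}+6D}{n}\le\frac Qn\le\frac p2.
\]
When $r=1$ we output $\bar f$ in place of $f'$. By part (iii) the same bound holds, and the output is Markov if $f_0$ is. The phase uses at most $4nr\le12rQ/p$ trajectories.

\emph{Repeating the phase.} Start with a constant policy and $p=1$. Then $k$ successive phases use at most $12rQ(2^k-1)$ trajectories and reach expected error at most $2^{-k}$. Take the largest $k\ge0$ with $12rQ(2^k-1)\le m$. Then $m<12rQ\cdot2^{k+1}$, so the lemma holds with $\Gamma=24rQ$.
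\end{proof}

\subsection{A Bound with High Probability}

The following conversion is known. It combines the out-of-bag argument used by \citet{alm} with the suffix averaging of \citet{aden}. We give the proof to make clear that it applies to policies with memory.

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Discarding a trajectory if necessary, assume that $m=2k$. For a nonempty multiset $\Sigma$ of trajectories, let $\nu_\Sigma$ be the law of the output of the algorithm of Lemma~\ref{lem:exp} on $|\Sigma|$ draws with replacement from $\Sigma$. This law has finite support. Put
\[
\ell(\Sigma,\tau)=\Pr_{f\sim\nu_\Sigma}[M_f(\tau)>0]\in[0,1].
\]
Let $\Sigma_t$ be the multiset $\{\tau_1,\dots,\tau_t\}$. The output $\hat\pi$ plays, at each history, the plurality action under the mixture $\frac1k\sum_{t=k+1}^{2k}\nu_{\Sigma_{t-1}}$. It is Markov when $r=1$.

Fix $k<t\le2k$ and the trajectories $\tau_1,\dots,\tau_t$. Their empirical distribution is realizable, so Lemma~\ref{lem:exp} applies to $t-1$ draws from it. These draws avoid a given index $i$ with probability $(1-1/t)^{t-1}\ge1/e$. Conditionally on that event, they are uniform draws from the remaining indices. Hence
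\begin{equation}\label{eq:loo}
\frac1t\sum_{i=1}^t\ell(\Sigma_t\setminus\{\tau_i\},\tau_i)\le\frac{e\Gamma}{t-1}\le\frac{e\Gamma}k,
\end{equation}
where one copy of $\tau_i$ is removed.

Let $\ell_t=\ell(\Sigma_{t-1},\tau_t)$ and $\rho_t=\E[\ell_t\mid\tau_1,\dots,\tau_{t-1}]$. All sums below run over $k<t\le2k$. Let $\mathcal G_t$ be the $\sigma$-field generated by the multiset $\Sigma_t$ and by $\tau_{t+1},\dots,\tau_{2k}$. The variables $\ell_{t+1},\dots,\ell_{2k}$ are $\mathcal G_t$-measurable. By exchangeability, \eqref{eq:loo}, and the inequality $e^y\le1+(e-1)y$ on $[0,1]$,
\[
\E[e^{\ell_t}\mid\mathcal G_t]\le1+(e-1)e\Gamma/k\le e^{5\Gamma/k}.
\]
Applying this for $t=k+1,\dots,2k$ in turn gives $\E\exp(\sum\ell_t)\le e^{5\Gamma}$.

Next, $e^{-y}\le1-y/2$ on $[0,1]$, so $\E[e^{-\ell_t}\mid\tau_1,\dots,\tau_{t-1}]\le e^{-\rho_t/2}$. Hence $\E\exp(\sum(\rho_t/2-\ell_t))\le1$. By the Cauchy--Schwarz inequality, $\E\exp(\frac14\sum\rho_t)\le e^{5\Gamma/2}$. Markov's inequality now shows that $\sum\rho_t\le10\Gamma+4\ln(1/\delta)$ with probability at least $1-\delta$.

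If $\hat\pi$ makes a mistake on a trajectory, then policies carrying at least half the mass of the mixture do so too. On the event above,
\[
\err(\hat\pi)\le\frac2k\sum\rho_t\le\frac{40\Gamma+16\ln(1/\delta)}{m}.\qedhere
\]
\end{proof}

\subsection{Hard Families of CMDPs}

\subsubsection{From Tests to CMDPs}

\begin{definition}[Test Family]
A \emph{test family} with $k$ tests of length $w$ consists of a finite nonempty set $\cV$ of instances and disjoint finite sets $S_1,\dots,S_k$ of test states. Each $v\in\cV$ specifies a labeling $h_v:\bigcup_iS_i\to A$ and, for each $i$, a sequence of $w$ distinct states of $S_i$. This sequence, together with its labels, is the \emph{$i$th transcript} of $v$.

The family is \emph{ambiguous} if, for each $i$, the set $\cV$ can be partitioned into blocks of size at least two so that any two distinct members of a block
\begin{enumerate}
\item have the same $j$th transcript for every $j\ne i$, and
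\item have $i$th transcripts that contain the same state in the same position, with different labels.
\end{enumerate}
\end{definition}

Suppose that $L\ge4$ and $w\le L/4$. We turn each instance into a CMDP with contexts $\{0,1,\dots,k\}$. Add a start state and two absorbing states, \textsf{good} and \textsf{bad}. The reward is $1$ at \textsf{good} and $0$ elsewhere. In context $0$, the start state leads to \textsf{good} under every action. In context $i\ge1$, it leads under every action to the first state of the $i$th transcript of $v$. At each state $s$ of this transcript, the action $h_v(s)$ leads to the next state, or to \textsf{good} if $s$ is the last one. All remaining transitions lead to \textsf{bad}.

Regard $h_v$ as a policy that ignores the context and the time and plays a fixed action, the same for all $v$, at the three added states. Then $h_v$ is optimal in the CMDP of $v$, and we take it as the expert. The class $\cH=\{h_v:v\in\cV\}$ has the same Natarajan and DS dimensions as the class of labelings of the test states. This is because the coordinates of a pseudo-cube cannot include an input on which $\cH$ is constant, or two inputs with the same state.

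\begin{lemma}\label{lem:test}
Let the test family be ambiguous, with $w\le L/4$, and let $L,\epsilon,\delta$ be as in Theorem~\ref{thm:lower}. Consider a learner that returns Markov policies. If it has value error at most $\epsilon$ with probability at least $1-\delta$ for every instance and every context distribution, then
\[
m\ge\frac{L(k+\ln(1/\delta))}{96\,\epsilon}.
\]
If $w=1$, the same holds for learners that return policies with memory.
\end{lemma}

\begin{proof}
Let $\Delta_i$ be the probability that the returned policy fails to reach \textsf{good} in context $i$. Passing a test earns $L-1-w\ge L/2$, so the value error is at least $\frac L2\sum_{i=1}^k\mathcal P_\Theta(i)\Delta_i$.

Fix $i$ and a block of the $i$th partition. By condition 2, a deterministic Markov policy passes test $i$ for at most one member of the block. A randomized Markov policy is a mixture of deterministic ones, so its passing probabilities sum to at most $1$ over the block. If $w=1$, the same is true for policies with memory: all members of the block present the same test state after a history with the same law, and they require different actions there.

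Draw $v$ uniformly from $\cV$. If context $i$ does not occur in the batch, then by condition 1 the batch is the same for all members of a block. Blocks have size at least two, and therefore
\begin{equation}\label{eq:half}
\E[\Delta_i\mid\text{context $i$ does not occur}]\ge1/2.
\end{equation}
Put $\kappa=16\epsilon/L\le1/2$. We use two context distributions, both with $\mathcal P_\Theta(0)=1-\kappa$.

First let $\mathcal P_\Theta(i)=\kappa/k$ for every $i\in[k]$, and suppose that $m\le k/(2\kappa)$. Each context $i\ge1$ is then absent with probability at least $1/2$. By \eqref{eq:half}, the average $\Delta=\frac1k\sum_i\Delta_i\in[0,1]$ has mean at least $1/4$. So $\Pr[\Delta>1/8]\ge1/7>\delta$. On this event the value error exceeds $\kappa L/16=\epsilon$, which is a contradiction. Hence $m>kL/(32\epsilon)$.

Next let $\mathcal P_\Theta(1)=\kappa$. Context $1$ is absent with probability $(1-\kappa)^m\ge e^{-2\kappa m}$. Given this event, \eqref{eq:half} shows that $\Delta_1>1/8$ with probability at least $3/7$, and then the value error exceeds $\epsilon$. So $\frac37e^{-2\kappa m}\le\delta$. Since $\delta\le1/8$,
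\[
m\ge\frac{L}{32\epsilon}\ln\frac{3}{7\delta}\ge\frac{L}{64\epsilon}\ln\frac1\delta.
\]
The two bounds together give $k+\ln(1/\delta)\le96\,\epsilon m/L$.
\end{proof}

\subsubsection{The Two Families}

\begin{lemma}\label{lem:box}
Equations \eqref{eq:box}--\eqref{eq:path} define an ambiguous test family with $n$ tests of length $2^{n-1}$. Its labelings have DS dimension $1$.
\end{lemma}

\begin{proof}
The states in \eqref{eq:path} are distinct, because their last two components sum to $\xi$. Each has label $b_i$ by \eqref{eq:hv}. So the $i$th transcript depends only on $(b_i,z_i)$.

\emph{Ambiguity.} Fix $i$ and write $\xi^*=(b_j)_{j\ne i}$. Let $v'$ be obtained from $v$ by replacing $(b_i,z_i)$ with $(b_i+1,z_i+\xi^*)$. It is an instance, since
\[
(z_{ij}+b_j)+z_{ji}=(b_i+1)b_j\qquad\text{for every }j\ne i.
\]
The map $v\mapsto v'$ is an involution without fixed points, so it partitions the instances into pairs. It does not change $(b_j,z_j)$ for $j\ne i$, which gives condition 1. At position $\xi^*$ of test $i$, the instance $v'$ visits
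\[
\big(i,\ z_i+\xi^*+(b_i+1)\xi^*,\ z_i+\xi^*+b_i\xi^*\big)=\big(i,\ z_i+b_i\xi^*,\ z_i+(b_i+1)\xi^*\big).
\]
This is the state that $v$ visits at the same position. Its labels under $v$ and $v'$ are $b_i$ and $b_i+1$. This gives condition 2, and it also shows that the DS dimension is at least $1$.

\emph{Dimension.} Suppose that the restriction of the labelings to two states $(i,p,q)$ and $(j,p',q')$ contains a pseudo-cube. The label $*_v$ is used only by $h_v$. A pattern with $*_v$ in one coordinate therefore has no neighbor that differs from it only in the other coordinate. So the pseudo-cube lies in $\{0,1\}^2$, and hence equals $\{0,1\}^2$.

If $i=j$, then in any binary pattern both labels equal $b_i$, so $(0,1)$ does not occur. If $i\ne j$, then by \eqref{eq:box} and \eqref{eq:hv} the patterns $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ require, respectively,
\[
p_j+p'_i=0,\qquad p_j+q'_i=0,\qquad q_j+p'_i=0,\qquad q_j+q'_i=1.
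\]
Adding the four equations gives $0=1$. So the DS dimension is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), take $d$ copies of the family of Lemma~\ref{lem:box}, with disjoint sets of states and a common set of actions. An instance is now a tuple $(v_1,\dots,v_d)$, and the labels and transcripts of copy $c$ are those of $v_c$. This is an ambiguous family with $dn$ tests of length $2^{n-1}\le L/4$.

Among any $d+1$ states, two belong to the same copy. The projection of a pseudo-cube onto two coordinates is again a pseudo-cube, so Lemma~\ref{lem:box} shows that the DS dimension is at most $d$. Taking from each copy one state that receives both labels $0$ and $1$ shows that the Natarajan dimension is at least $d$. Both dimensions therefore equal $d$. Apply Lemma~\ref{lem:test} with $k=dn$.

For (b), let $\cV$ be the pseudo-cube of Fact~\ref{fact:cube}. For $i\in[D]$, let $S_i$ consist of a single state, labeled by the $i$th coordinate of $v$. For the $i$th partition, group together the instances that agree outside coordinate $i$. By the definition of a pseudo-cube, this is an ambiguous family with $D$ tests of length $1$. Apply Lemma~\ref{lem:test} with $k=D$ and $w=1$.
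\end{proof}

\end{document}
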